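# The Least Bias of a Change Frequency Estimator under Fixed Access Schedules

Claude

*Autonomous unpublished manuscript*

A Web page changes as a Poisson process whose rate has a known upper bound, which we normalize to 1. A crawler visits it $n$ times, on a schedule fixed in advance, and learns only whether the page changed between visits. We determine how small the worst-case bias of a real-valued frequency estimator can be when its variance is limited. For fixed $n$ and variance at most $V\ge1$, the least bias is of order $V^{-(2^n-1)}$, against $V^{-n}$ for regular access. For variance at most $v/n$, with $v>v_*\approx1.544$ and a subexponential monitoring period, the least bias is
$$\exp\left(-2^{(1-v_*/v+o(1))\,n}\right).$$
Roughly, every access that is not needed to control the variance can square the bias, and none can do more. The optimal schedules contain exponentially short intervals, which we show to be necessary.

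General Terms: Theory, Measurement

Additional Key Words and Phrases: Change frequency estimation, irregular access, bias–variance trade-off, subset sums

## 1. INTRODUCTION

A crawler that compares two copies of a page cannot distinguish one intervening change from several. Counting the detected changes therefore underestimates the change frequency. The error matters most when many pages are crawled on a common schedule and their estimates are averaged, because averaging reduces variance but leaves bias intact.

Cho and Garcia-Molina [2003] gave a much less biased estimator for regular access. For irregular access they proposed maximum likelihood, noted that it is infinite when every access detects a change, and left its bias unanalyzed. Their work raises two questions.

(1) **Choice of schedule:** Regular access is the easiest to analyze. Is it also the best for removing bias?

EXAMPLE 1. A crawler uses two intervals, of lengths $\delta$ and $2\delta$. Let $Y_i=1$ if the page did not change in interval $i$, and $Y_i=0$ otherwise. At change frequency $\lambda$, the estimator
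$$\frac1\delta\left(\frac{11}{6}-3Y_1+\frac32Y_2-\frac13Y_1Y_2\right)$$
has bias at most $\lambda^4\delta^3/4$ in absolute value. Regular access needs three visits to reach this order. □

(2) **Cost in variance:** The estimator in Example 1 has large coefficients of both signs. Does its advantage survive when the variance must be close to the smallest possible?

We answer both questions. Throughout, bias and variance are worst-case values over $0\le\lambda\le1$, and the schedule is fixed in advance. Our contributions are as follows.

— We prove a lower bound for every schedule and every estimator. For fixed $n$ and variance at most $V\ge1$, it gives the exact order $V^{-(2^n-1)}$ of the least bias, and $V^{-n}$ for regular access (Section 3).

— We find the exact doubly exponential rate of the least bias at variance $v/n$, for every $v>v_*$ and subexponential monitoring periods (Section 4). Regular access cannot do better than $\exp(-O(n^2\log n))$.

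— We construct a schedule and an estimator that attain this rate (Section 5). The estimator is finite on every outcome, but it may be negative. It marks the limit of what is possible and is not a proposal for a practical crawler.

### 1.1 Related work

The estimator of Cho and Garcia-Molina [2003] adds one half to a binomial count before taking its logarithm. This classical correction leaves a bias of order $n^{-2}$; see [Gart and Zweifel 1967]. Later work uses last-modification times [Matloff 2005], moment matching [Upadhyay et al. 2019] and online updates [Avrachenkov et al. 2020]. It does not determine the least attainable bias.

Regular access amounts to estimating the logarithm of a binomial parameter. Corrections developed for entropy estimation make that bias singly exponentially small [Schürmann 2004; Grassberger 2021]. They remove it entirely only when tuned to the unknown parameter. Jiao et al. [2017] analyze general bias corrections in the binomial model. All these methods are subject to our lower bound for regular access. Doss and Sethuraman [1989] give conditions under which vanishing bias forces diverging variance; we find the rate of divergence in the present model. We know of no earlier optimization of bias over access schedules.

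Our construction borrows several ideas. The Hadamard matrix argument in Section 5.2 follows [Håstad 1994; Alon and Vu 1997]. Long geometric chains of signed subset sums are attributed to Goldmann; see [Goemans et al. 2017]. Lemma 5.1 is a discrete relative of the Markov inequality on the Cantor set [Białas and Volberg 1993]. Control variates and Richardson extrapolation are classical. We prove the versions that we need.

We measure bias *given the access times*. Averaging over a random schedule is a different problem, to which randomized debiasing [Rhee and Glynn 2015] applies.

## 2. PRELIMINARIES

### 2.1 Schedules and estimators

A *schedule* is a list of positive interval lengths $t_1,\dots,t_n$, following an initial download. Its *period* is $T=\sum_i t_i$. Let $X_i$ indicate a change in interval $i$, and put $Y_i=1-X_i$. The $Y_i$ are independent, with $E_\lambda Y_i=e^{-\lambda t_i}$.

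Write $t_S=\sum_{i\in S}t_i$ and $Y_S=\prod_{i\in S}Y_i$. An *estimator* is any real function of the bits. It has an expansion $g=\sum_S w_SY_S$, so its mean is
$$f(\lambda)=E_\lambda g=\sum_S w_Se^{-\lambda t_S}.\tag{1}$$
A regular schedule has $n$ distinct nonzero subset sums $t_S$. An irregular one can have $2^n-1$.

We will often use the truncated logarithmic series
$$L_m(\delta)=\frac1\delta\sum_{j=1}^m\frac{p^j}{j},\qquad p=1-e^{-\lambda\delta}.$$
Since $\frac{d}{d\lambda}(\lambda-L_m(\delta))=p^m$,
$$0\le\lambda-L_m(\delta)\le\frac{\lambda^{m+1}\delta^m}{m+1}.\tag{2}$$

### 2.2 Quality of an estimator

Let $B_n(V)$ be the infimum of $\max_{0\le\lambda\le1}|f(\lambda)-\lambda|$ over all schedules of $n$ accesses and all estimators with $\max_{0\le\lambda\le1}\operatorname{Var}_\lambda g\le V$. We write $B_n(V,T)$ when the period is at most $T$, and $B_n^{\rm reg}(V)$ when the intervals must be equal.

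An interval of length $t$ carries Fisher information $t^2/(e^{\lambda t}-1)$. Define
$$v_*=\min_{t>0}\frac{e^t-1}{t^2}\approx1.544.$$
The minimum occurs at $\tau\approx1.594<\log5$. Thus $v_*/n$ is the Cramér–Rao variance at $\lambda=1$ for the most informative schedule.

## 3. LIMITS ON BIAS: A FIXED NUMBER OF ACCESSES

Our first bound holds on any unit range of frequencies, a freedom that Section 4 will use. The proof places all intervals close to a common grid. A sawtooth function of the subset sums is then additive, so the variance controls its pairing with the estimator.

THEOREM 3.1. *Consider a schedule of $n\ge1$ accesses with $m$ distinct nonzero subset sums. Let $J\ge0$ and $V\ge1$. If $\operatorname{Var}_{J+1}g\le V$, then*
$$\max_{J\le\lambda\le J+1}|f(\lambda)-\lambda|\ \ge\ \big((8n)^{7n}V\big)^{-m}.$$

PROOF. Call the left side $\beta$. All probabilities below are taken at $\lambda=J+1$.

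*Separating the long intervals.* One of the $n+1$ ranges $((4n)^j,(4n)^{j+1}]$, $0\le j\le n$, contains no $t_i$. Let $a$ be its left endpoint. Call an interval *short* if $t_i\le a$ and *long* otherwise. Call a set short if all its members are short. Short sets have $t_S\le na$, and all other sets have $t_S>4na$.

With probability at least $1-ne^{-4n}\ge1/2$, every long interval contains a change. On that event $g$ equals $g_0=\sum_{S\text{ short}}w_SY_S$. By independence, $\operatorname{Var}g_0\le2V$.

*Choosing the grid.* By Dirichlet's simultaneous approximation theorem, some integer $1\le q\le(8n)^n$ puts every $qVt_i$ within $1/(8n)$ of an integer. Set $\rho=1/(qV)$. For complex $s$ and an integer $j$ with $|s-j\rho|<\rho/2$, define $\operatorname{saw}(s)=s-j\rho$. The numbers $\theta_i=\operatorname{saw}(t_i)$ satisfy
$$|\theta_i|\le\min\left(t_i,\frac{\rho}{8n}\right),\qquad \operatorname{saw}(t_S)=\sum_{i\in S}\theta_i.$$

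Put $y_i=EY_i$ and $W=\sum_{i\text{ short}}\theta_i(Y_i-y_i)/(1-y_i)$. Then $EW=0$ and
$$\operatorname{Var}W=\sum_{i\text{ short}}\frac{\theta_i^2}{e^{(J+1)t_i}-1}\le\sum_i|\theta_i|\le\frac\rho8.$$
For short $S$ we have $E[Y_SW]=\operatorname{saw}(t_S)e^{-(J+1)t_S}$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_{S\text{ short}}w_S\operatorname{saw}(t_S)e^{-(J+1)t_S}\Big|=|E[g_0W]|\le\sqrt{V\rho/4}\le\frac12.\tag{3}$$

*Interpolating the sawtooth.* Let $\xi=(4n)^{-n-1}$. Around each of the $m+1$ nodes $e^{-\xi t_S}$, draw a closed disc of radius $r=\xi\rho/8$. Nodes of short sets are at least $e^{-1/4}$. Their distance from the other nodes is at least $e^{-\xi na}-e^{-4\xi na}\ge3\xi na/e>2r$.

On the disc of a short set $S$, the number $s=-\xi^{-1}\log x$ is within $\rho/4$ of $t_S$, hence within $3\rho/8$ of a multiple of $\rho$. Define $\Psi(x)=\operatorname{saw}(s)e^{-s}$ on these discs and $\Psi=0$ on the others. Then $\Psi$ is analytic near the union of the discs, and $|\Psi|\le\rho/2$ on that union.

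Let $P(x)=\sum_{l=0}^{m+1}c_lx^l$ interpolate $\Psi$ at the nodes, with the node $1$ counted twice. Cauchy's formula on the boundary of the union bounds each divided difference of order $l$ by $(m+1)(\rho/2)r^{-l}$. The nodes lie in $[0,1]$, so Newton's interpolation formula yields
$$\sum_l|c_l|\le(m+1)\rho\,(2/r)^{m+1}=(m+1)(16/\xi)^{m+1}(qV)^m.$$

*Testing the bias.* Put $\phi(s)=\sum_lc_le^{-(J+l\xi)s}$. By construction, $\phi'(0)=1$. Also $\phi(t_S)=\operatorname{saw}(t_S)e^{-(J+1)t_S}$ for short $S$, and $\phi(t_S)=0$ otherwise. By (1) and (3),
$$\Big|\sum_lc_lf(J+l\xi)\Big|\le\frac12,\qquad\text{whereas}\qquad\sum_lc_l(J+l\xi)=-1.$$
All the points $J+l\xi$ lie in $[J,J+1]$, so $\beta\sum_l|c_l|\ge1/2$. Therefore
$$\beta^{-1}\le(1024\,\xi^{-2}qV)^m\le((8n)^{7n}V)^m.\qquad\square$$

The dependence on $V$ is exact.

THEOREM 3.2. *For fixed $n$ and all $V\ge1$,*
$$B_n(V)=\Theta\big(V^{-(2^n-1)}\big),\qquad B_n^{\rm reg}(V)=\Theta\big(V^{-n}\big),$$
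*with constants depending only on $n$.*

PROOF. Theorem 3.1 gives both lower bounds. For the upper bounds, take $t_i=2^{i-1}\delta$ and $m=2^n-1$, or $t_i=\delta$ and $m=n$. In either case the subset sums are $0,\delta,\dots,m\delta$.

Expand $L_m(\delta)$ in powers of $e^{-\lambda\delta}$, and replace each $e^{-j\lambda\delta}$ by some $Y_S$ with $t_S=j\delta$. The resulting estimator has bias at most $\delta^m$ by (2). Its absolute value is at most $A/\delta$, where $A$ depends only on $n$. When no change is detected, its value is $f(0)=0$. Some change is detected with probability at most $m\delta$, so the variance is at most $A^2m/\delta$. Choose $\delta=A^2m/V$. □

Example 1 is the case $n=2$ of this construction.

## 4. LIMITS ON BIAS: MANY ACCESSES

The constant $A$ above grows very rapidly with $n$, so Theorem 3.2 says little about accurate estimators. Our main result covers them.

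THEOREM 4.1. *Fix $v>v_*$, and let $2n\le T_n=2^{o(n)}$. Then*
$$B_n(v/n,T_n)=\exp\left(-2^{(1-v_*/v+o(1))n}\right).$$

COROLLARY 4.2. *For every fixed $V>0$, with no restriction on the period,*
$$B_n(V)=\exp\left(-2^{(1+o(1))n}\right),\qquad B_n^{\rm reg}(V)\ge\exp(-O(n^2\log n)).$$

PROOF. Apply Theorem 3.1 with $\max(V,1)$ for the lower bounds. Apply Theorem 4.1 with arbitrarily large $v$ for the upper bound. □

We prove the lower bound of Theorem 4.1 here and the upper bound in Section 5. The key fact is that only very short intervals contribute to the double exponent.

LEMMA 4.3. *Let $n$ be sufficiently large, and let $H$ be an integer with $n\le H\le2^n$. Suppose that the period is at most $H$ and that exactly $k$ intervals are shorter than $1/H$. If $\operatorname{Var}_1g\le1$, then*
$$\max_{0\le\lambda\le1}|f(\lambda)-\lambda|\ge\exp(-2^kH^7).$$

PROOF. See Appendix A. □

The case $k=0$ shows that, with a subexponential period, a doubly exponentially small bias requires exponentially short intervals. Such intervals carry almost no information, and this causes the trade-off.

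PROOF OF THE LOWER BOUND IN THEOREM 4.1. Consider an admissible estimator with worst-case bias $\beta$. We may assume that $\beta\le n^{-2}$. Let $H=\lceil T_n\rceil$, and define $k$ as in Lemma 4.3. For $0<\lambda\le1$, the Fisher information satisfies
$$I(\lambda)\le\frac{n-k}{v_*\lambda^2}+\frac{k}{H\lambda}\le\frac1{\lambda^2}\left(\frac{n-k}{v_*}+1\right).$$
The Cramér–Rao inequality states that $f'(\lambda)^2\le I(\lambda)\operatorname{Var}_\lambda g$. Integrating $f'$ over $[1-1/n,1]$ gives
$$\frac1n-\frac2{n^2}\le\frac1{n-1}\sqrt{\frac vn\left(\frac{n-k}{v_*}+1\right)}.$$
Hence $k\le(1-v_*/v)n+O(1)$. Lemma 4.3 finishes the proof, since $H^7=2^{o(n)}$. □

## 5. ATTAINING THE LIMIT

We build the estimator in three steps. Section 5.1 finds a mean function with very small bias and moderate coefficients. Section 5.2 uses a few auxiliary accesses to estimate its high-order part with negligible variance. Section 5.3 estimates the remaining part efficiently.

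### 5.1 Cancelling the bias

By (1), we want weights on the subset sums that approximate $-\frac{d}{ds}e^{-\lambda s}$ at $s=0$. The next lemma provides them when the intervals decrease rapidly. For $Q\ge32$, put
$$\kappa=\frac{\log(2\sqrt Q)}{\log((Q-1)/\sqrt2)}.$$
Note that $\kappa\to1/2$ as $Q\to\infty$.

LEMMA 5.1. *Suppose that $t_{i+1}\le t_i/Q^2$ for $1\le i<k$, and let $C$ be the set of subset sums of $t_1,\dots,t_k$. If $\kappa^km\le1/2$, there are real weights $(w_s)_{s\in C}$ with $\sum_s|w_s|\le8Q/t_k$ such that*
$$\sum_{s\in C}w_sP(s)=-P'(0)$$
*for every polynomial $P$ of degree at most $m$.*

PROOF. By the Hahn–Banach theorem, it suffices to show that $|P'(0)|\le(8Q/t_k)\max_C|P|$. Assume $P\ne0$. Let $C_i$ be the set of subset sums of $t_1,\dots,t_i$, and define
$$F_i(\rho)=\max\{\log|P(z)|:z\in\mathbb C,\ \operatorname{dist}(z,C_i)\le\rho\}.$$
By the three-circles theorem, $F_i$ is convex in $\log\rho$. All slopes below refer to this variable. The slope of $F_0$ is at most $m$ everywhere. We show by induction that the slope of $F_i$ is at most $\kappa^im$ for $\rho\le t_i/Q$.

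For the step from $i$ to $i+1$, write $t=t_{i+1}$ and
$$G(\rho)=\max_{c\in C_i}\max\{\log|P(z)|:|z-c|\,|z-c-t|\le\rho^2\}.$$
This function is also convex in $\log\rho$. To see this, apply the maximum principle to $\log|P(z)|-\alpha\log|(z-c)(z-c-t)|$ between two level curves, for real $\alpha$. The triangle inequality gives
$$G((Q-1)t)\le F_i(Qt),\qquad F_i(t)\le F_{i+1}(t)\le G(\sqrt2\,t),\qquad G(t/\sqrt{2Q})\le F_{i+1}(t/Q).$$
Comparing the two chords of $G$ that meet at $\sqrt2\,t$, we obtain
$$F_{i+1}(t)-F_{i+1}(t/Q)\le\kappa\,[F_i(Qt)-F_i(t)]\le\kappa^{i+1}m\log Q.$$
The last step uses $Qt\le t_i/Q$ when $i\ge1$. Convexity of $F_{i+1}$ completes the induction.

Now let $\rho=t_k/Q$ and $A=e^{F_k(\rho)}$. The slope bound and the Schwarz lemma give
$$A\le4e^{F_k(\rho/16)}\le4\left(\max_C|P|+A/8\right).$$
Thus $A\le8\max_C|P|$. Cauchy's estimate $|P'(0)|\le A/\rho$ proves the claim. □

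The intervals in Lemma 5.1 have distinct subset sums, so only one estimator based on them has the desired mean. To control the variance we must add intervals that create coincidences among subset sums. We can afford only $o(k)$ of them.

### 5.2 Controlling the variance

A *relation* is an identity $\sum_{i\in S}t_i=\sum_{i\in S'}t_i$ with $S$ and $S'$ disjoint. It makes $Y_S-Y_{S'}$ a statistic with mean zero for every $\lambda$.

We describe relations algebraically. Give each interval a formal variable $u$, with length $t(u)$. The *linear form* of a relation is $\sum_{u\in S}u-\sum_{u\in S'}u$. The *mass* of a polynomial, or of a linear combination, is the sum of the absolute values of its coefficients.

LEMMA 5.2. *Fix a power of two $Q\ge32$. For every large $k$ and every $\eta>0$, there are $k$ main intervals and $2d=o(k)$ auxiliary intervals with the following properties.*

(a) *The main intervals satisfy $t_{i+1}\le t_i/Q^2$ and $t_k\ge\eta\,2^{-O(k)}$, where the implied constant depends only on $Q$.*

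(b) *All lengths are at most $2d\eta$. One auxiliary interval, with variable $u_0$, has length $\eta$.*

(c) *For every variable $u$, the form $u-(t(u)/\eta)u_0$ is a combination, of mass at most $3d^2$, of linear forms of relations. Each of these relations has at most $d+1$ terms and involves only $u$ and auxiliary variables.*

PROOF. Let $b=1+2\log_2Q$. Choose the least $h$ with $h2^h\ge2bk$, and put $d=2^h$. Then $hd\le8bk$ and $d=o(k)$. Identify the integers $0,\dots,d-1$ with subsets of an $h$-element set through their binary digits. Define
$$c_j=d^j,\qquad a_x=\sum_{j=0}^{d-1}(-1)^{|x\cap j|}c_j.\tag{4}$$
We have $0<|a_x|<2c_{d-1}$. Orthogonality of the Hadamard matrix gives
$$\sum_x(-1)^{|x\cap j|}a_x=c_{j+1}\qquad(0\le j\le d-2).\tag{5}$$
The auxiliary lengths are the $c_j$ and the $|a_x|$.

For $D\subseteq j$, summing over a subcube gives
$$\sum_{x:\,x\cap D=\emptyset}(-1)^{|x\cap j|}a_x=2^{h-|D|}\sum_{j\setminus D\subseteq j'\subseteq j}c_{j'}.\tag{6}$$
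This number lies in $[2^e,2^{e+1})$, where $e=h(j+1)-|D|$. For each $j$, choose one $D$ of each size $0,\dots,|j|-1$. The resulting $\sum_j|j|=hd/2\ge bk$ numbers have distinct exponents $e$. Sort them in decreasing order, keep every $b$th, and take $k$ of these as the main lengths.

Multiply all lengths by $\eta/c_{d-1}$, and let $u_0$ be the variable of $c_{d-1}$. Since $c_{d-1}\le2^{hd}$, properties (a) and (b) follow.

For (c), regard (4), (5) and (6) as relations. Combining (5) with the $d$ relations (4) yields the form $d\,u_{c_j}-u_{c_{j+1}}$ with mass $d+1$. Downward induction on $j$ proves (c) for every $c_j$, with mass at most $(d+1)/(d-1)\le2$. Then (4) proves it for $|a_x|$, with mass at most $1+2d$. Finally, (6) proves it for a main interval, with mass at most $1+d(1+2d)\le3d^2$. In each case the coefficient of $u_0$ must be $t(u)/\eta$, because substituting lengths for variables annihilates every relation. □

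These relations let us transfer all low-order terms of the mean to the single length $\eta$.

LEMMA 5.3. *Fix $Q$ as above and an integer $R\ge3$. Take the intervals of Lemma 5.2 with $4d\eta\le1$, and repeat each auxiliary interval $R$ times. Let $R\le m\le\kappa^{-k}/2$. There is a statistic $g_1$ of these $k+o(k)$ accesses such that*
$$|E_\lambda g_1+L_{R-1}(\eta)-\lambda|\le\frac{2^{ck}}{\eta}\cdot\frac{\lambda^{m+1}}{(m+1)!}\qquad(\lambda\ge0),\tag{7}$$
$$(E_\lambda g_1^2)^{1/2}\le2^{ck+o(k)}\,\eta^{R/2-1}\qquad(0\le\lambda\le1).\tag{8}$$
*The constant $c$ depends only on $Q$.*

PROOF. Let $f(\lambda)=\sum_sw_se^{-\lambda s}$, with the weights of Lemma 5.1 for the main intervals. Their subset sums are at most $4d\eta\le1$, so Taylor's theorem gives
$$|f(\lambda)-\lambda|\le\frac{8Q}{t_k}\cdot\frac{\lambda^{m+1}}{(m+1)!}.\tag{9}$$

Evaluate each variable $u$ as $1-e^{-\lambda t(u)}$, and write $\equiv$ for equality as functions of $\lambda$. Then $f$ is represented by a multilinear polynomial in the main variables. Its mass is at most $2^k\cdot8Q/t_k\le2^{ck}/\eta$, and its constant term is $f(0)=0$.

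Every relation gives an identity
$$\prod_{u\in S'}(1-u)-\prod_{u\in S}(1-u)\equiv0,$$
whose linear part is the linear form of the relation. By Lemma 5.2(c),
$$u\equiv\frac{t(u)}\eta u_0+P_u.\tag{10}$$
Here $P_u$ is multilinear, has only terms of degree at least two, and involves only $u$ and auxiliary variables. Its mass is at most $3d^22^{d+2}$.

We rewrite the polynomial for $f$ in rounds $j=1,\dots,R-1$. In round $j$, consider each monomial $z_1\cdots z_j$ of degree $j$, and put $\alpha_i=t(z_i)/\eta\le2d$. Applying (10) to one factor at a time gives the replacement
$$z_1\cdots z_j\equiv\alpha_1\cdots\alpha_j\,u_0^j+\sum_{i=1}^j\alpha_1\cdots\alpha_{i-1}\,u_0^{i-1}P_{z_i}\,z_{i+1}\cdots z_j.$$
Every monomial in the sum has degree greater than $j$. It has degree at most one in each main variable and at most $j$ in each auxiliary variable. A round multiplies the mass by at most $(2d)^R(1+3Rd^22^{d+2})=2^{o(k)}$.

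After the last round,
$$f\equiv\sum_{j=1}^{R-1}\gamma_ju_0^j+P,$$
where $P$ has mass at most $2^{ck+o(k)}/\eta$ and only terms of degree at least $R$. As $\lambda\to0$, we have $P=O(\lambda^R)$ and $f=\lambda+O(\lambda^R)$. Since $\lambda=-\eta^{-1}\log(1-u_0)$, it follows that $\gamma_j=1/(j\eta)$. Hence $P\equiv f-L_{R-1}(\eta)$.

Form $g_1$ by replacing each monomial of $P$ with the product of the indicators $X_i$ of distinct accesses having the corresponding lengths. The degree bounds ensure that enough accesses exist. Independence and (9) give (7). For $\lambda\le1$, a product of at least $R$ indicators has $L^2$ norm at most $(2d\eta)^{R/2}$. The triangle inequality now gives (8). □

### 5.3 The complete estimator

It remains to estimate $L_{R-1}(\eta)$ without bias. Although $\eta$ is exponentially small, intervals of the most informative length $\tau$ can supply almost all the accuracy.

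LEMMA 5.4. *Fix $\alpha,\epsilon>0$ and an integer $R\ge3$. Let $n_1=\lceil\alpha n\rceil$, $\ell=\lceil\epsilon n\rceil$ and $\eta=\tau2^{-\ell}$. There is a statistic $g_2$ of $n_1+4\ell+o(n)$ accesses, with all intervals at most $\tau$, whose mean is $L_{R-1}(\eta)$ for every $\lambda\ge0$. Uniformly for $0\le\lambda\le1$, its variance is at most $v_*/n_1+o(1/n)$.*

PROOF. See Appendix B. □

PROOF OF THE UPPER BOUND IN THEOREM 4.1. Fix $0<\epsilon<(1-v_*/v)/6$. Choose $Q$ with $\kappa\le2^{-(1-\epsilon)}$, and then $R$ with $\epsilon(R/2-1)\ge c+1$. Set
$$\alpha=\frac{v_*}v+\epsilon,\qquad k=\left\lfloor\left(1-\frac{v_*}v-6\epsilon\right)n\right\rfloor,\qquad m=\left\lfloor2^{(1-\epsilon)k-1}\right\rfloor.$$
Take $\eta$ from Lemma 5.4, and let $g=g_1+g_2$, computed on disjoint accesses. For large $n$ the hypotheses of Lemma 5.3 hold. We check three requirements.

(1) **Accesses.** The estimator uses $(1-\epsilon+o(1))n$ accesses. Pad the schedule to $n$ with ignored intervals of length 1. Every interval is at most $\tau$, so the period is less than $2n$.

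(2) **Variance.** By (8), $g_1$ has $L^2$ norm at most $2^{-n+o(n)}$. Hence $\operatorname{Var}_\lambda g\le v_*/n_1+o(1/n)\le v/n$ for $\lambda\le1$.

(3) **Bias.** By (7), for $0\le\lambda\le m/10$ the bias is at most $2^{O(n)}(e/10)^{m+1}\le e^{-m}$.

Thus $B_n(v/n,T_n)\le e^{-m}$ for large $n$. Letting $\epsilon\to0$ proves the theorem. □

The bias bound holds on an exponentially long range of frequencies. The variance bound is asserted only for $\lambda\le1$.

## 6. CONCLUSION

The subset sums of the access intervals govern how much bias can be removed from a frequency estimate. For a fixed number of accesses, an irregular schedule raises the bias–variance exponent from $n$ to $2^n-1$. With many accesses and a subexponential period, a fraction $v_*/v$ of them must be spent to reach variance $v/n$. To first order in the double exponent, each remaining access squares the bias.

### 6.1 Future work

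(1) **Adaptive schedules.** Our lower bounds do not cover a crawler that chooses each interval after seeing the earlier outcomes.

(2) **Restricted estimators.** We do not know the least bias when the estimate must be nonnegative, or monotone in the detected changes.

(3) **Long periods.** We do not know whether Theorem 4.1 needs its restriction on the period.

## A. PROOF OF LEMMA 4.3

Let $\beta$ be the worst-case bias on $[0,1]$. We may assume $\beta\le1$, so that $E_1g^2\le5$. Put $J=2^kH^4$ and $K=J+1$. Then $\log K=O(n)$. We first show that the bias remains small on $[J,K]$, where only the $k$ shortest intervals matter.

For complex $z$ with $|z|\le Z$ and $Z\ge1$, both $|e^{-zt}|/e^{-t}$ and $|1-e^{-zt}|/(1-e^{-t})$ are at most $Ze^{2Zt}$. Summing over outcomes gives $|f(z)|\le Z^ne^{2ZH}E_1|g|$. Hence
$$|f(z)-z|\le e^{4ZH}.$$

Interpolate $f(z)-z$ at $N+1$ equally spaced points of $[0,1]$, where $N=17KH$. On $[0,K]$, Lagrange's formula bounds the interpolant by $\beta(2KN)^N/N!\le\beta(2eK)^N$. Hermite's remainder formula on $|z|=4K$ bounds the interpolation error by $3^{-N}e^{16KH}$. Therefore
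$$|f(\lambda)-\lambda|\le\beta(2eK)^{17KH}+e^{-KH}\qquad(0\le\lambda\le K).$$

For $1\le\lambda\le K$, each outcome is at most $K^n$ times as likely as it is at frequency 1. So $E_\lambda g^2\le V':=5K^n$.

Let $g_0$ be obtained from $g$ by setting $X_i=1$ whenever $t_i\ge1/H$. For $\lambda\in[J,K]$, this alters the data with probability at most $\pi:=ne^{-J/H}\le1/2$. By independence $E_\lambda g_0^2\le2V'$, and by Cauchy–Schwarz $|E_\lambda g_0-E_\lambda g|\le3\sqrt{V'\pi}$.

The estimator $g_0$ uses $k$ accesses, so Theorem 3.1 gives
$$\big(2(8n)^{7n}V'\big)^{-2^k}\le\beta(2eK)^{17KH}+e^{-KH}+3\sqrt{V'\pi}.$$
This also holds for $k=0$, since a constant has bias at least $1/2$ somewhere on $[J,K]$.

The left side is $\exp(-O(n^22^k))$. Because $J/H\ge2^kn^3$, the last two terms on the right total less than half of it for large $n$. It follows that $\log(1/\beta)=O(n2^kH^5)$, which is at most $2^kH^7$ for large $n$. □

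## B. PROOF OF LEMMA 5.4

We use the following case of the decomposition of Hoeffding [1948]. Given $N$ independent Bernoulli($p$) variables, estimate $p^j$ by the average of their products over all $j$-element subsets. By linearity, this defines an unbiased estimator $\widehat D$ for every polynomial $D$ of degree at most $N$. Expanding it in products of the centered variables gives
$$\operatorname{Var}\widehat D=\sum_{j=1}^{\deg D}\left(\frac{D^{(j)}(p)}{j!}\right)^2\frac{(p(1-p))^j}{\binom Nj}.\tag{11}$$
If $|D(z)|\le A$ for $|z-p|\le1/100$, Cauchy's estimate bounds the $j$th term by $A^2(2500j/N)^j$.

Put $\delta_i=\tau2^{-i}$, $\sigma=\lceil n^{1/4}\rceil$ and $\nu=10\sigma$. For large $n$,
$$\begin{aligned}L_{R-1}(\eta)={}&L_\nu(\tau)+\sum_{i=1}^{\sigma}[L_\nu(\delta_i)-L_\nu(\delta_{i-1})]+\sum_{i=\sigma+1}^{\ell}[L_2(\delta_i)-L_2(\delta_{i-1})]\\&+[L_2(\delta_\sigma)-L_\nu(\delta_\sigma)]+[L_{R-1}(\delta_\ell)-L_2(\delta_\ell)].\end{aligned}$$
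We estimate each term without bias on its own accesses, so the variances add. All variance bounds below are uniform for $\lambda\le1$.

*The leading term.* Use $n_1$ intervals of length $\tau$, with $D(z)=\tau^{-1}\sum_{j=1}^{\nu}z^j/j$. Here $p=1-e^{-\lambda\tau}<0.8$, so $A=O(1)$. The first term of (11) is at most
$$\frac{p}{n_1\tau^2(1-p)}\le\frac{v_*}{n_1}.$$
The other terms total $O(\nu^2/n_1^2)=o(1/n)$.

*The first sum.* For term $i$, use $\sigma^2$ intervals of length $\delta_i$. The term is a polynomial $D$ of degree $2\nu$ in $p=1-e^{-\lambda\delta_i}$, and $2p-p^2<0.8$. For $|z-p|\le1/100$, both $|z|$ and $|2z-z^2|$ are below $0.9$. The complete logarithmic series cancel, leaving
$$D(z)=\frac1{\delta_i}\sum_{j>\nu}\frac{\frac12(2z-z^2)^j-z^j}{j}.$$
Thus $A=O(2^\sigma0.9^{10\sigma})=O(0.7^\sigma)$. By (11), these terms have total variance $o(1/n)$. They use $\sigma^3=o(n)$ accesses.

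*The second sum.* With $p=1-e^{-\lambda\delta}$, direct expansion gives
$$L_2(\delta)-L_2(2\delta)=\frac{p^3-p^4/4}{\delta}.$$
Four intervals of length $\delta$ give the unbiased estimator $X_1X_2X_3(1-X_4/4)/\delta$, whose second moment is at most $\delta$. These terms use at most $4\ell$ accesses and have total variance $O(2^{-\sigma})$.

*The last two terms.* Each has the form $\pm\delta^{-1}\sum_{j=3}^{N}p^j/j$, with $\delta\le\delta_\sigma$ and $N\le\max(\nu,R)$. Replace $p^j$ by $X_1\cdots X_j$ on $N$ intervals of length $\delta$. The $L^2$ norm is at most $\delta^{-1}\sum_{j\ge3}\delta^{j/2}=O(2^{-\sigma/2})$. These terms use $o(n)$ accesses.

The sum of these estimators is the required $g_2$. □

## REFERENCES

Alon, N. and Vu, V. H. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A 79*, 133–160.

Avrachenkov, K., Patil, K., and Thoppe, G. 2020. Online algorithms for estimating change rates of web pages. arXiv:2009.08142.

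Białas, L. and Volberg, A. 1993. Markov's property of the Cantor ternary set. *Studia Math. 104*, 259–268.

Cho, J. and Garcia-Molina, H. 2003. Estimating frequency of change. *ACM Trans. Internet Technol. 3*, 3, 256–290.

Doss, H. and Sethuraman, J. 1989. The price of bias reduction when there is no unbiased estimate. *Ann. Statist. 17*, 440–442.

Gart, J. J. and Zweifel, J. R. 1967. On the bias of various estimators of the logit and its variance with application to quantal bioassay. *Biometrika 54*, 181–187.

Goemans, M. X., Gupta, S., and Jaillet, P. 2017. Discrete Newton's algorithm for parametric submodular function minimization. In *Proceedings of IPCO 2017*.

Grassberger, P. 2021. On generalized Schürmann entropy estimators. arXiv:2111.11175.

Håstad, J. 1994. On the size of weights for threshold gates. *SIAM J. Discrete Math. 7*, 484–492.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist. 19*, 293–325.

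Jiao, J., Han, Y., and Weissman, T. 2017. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Matloff, N. 2005. Estimation of Internet file-access/modification rates from indirect data. *ACM Trans. Model. Comput. Simul. 15*, 3.

Rhee, C.-H. and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res. 63*, 1026–1043.

Schürmann, T. 2004. Bias analysis in entropy estimation. *J. Phys. A 37*, L295.

Upadhyay, U., Busa-Fekete, R., Kotłowski, W., Pál, D., and Szörényi, B. 2019. Learning to crawl. arXiv:1905.12781.
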